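\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}
\begin{document}

\title[One control shared by both ends of a rod]{The reachable space of the heat equation for a finite rod with one control shared by both ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed linear relation between the two Dirichlet controls of a rod of length one destroys most of the reachable space. We show that a time-dependent relation can preserve all of it. To each bounded relation we attach a bandwidth, measured in the variable $1/(T-t)$. Nothing is lost if the bandwidth exceeds $1/8$, and infinitely many dimensions are lost if it is smaller than $1/8$. For uniformly rotating relations we also settle the critical case, where the answer depends on the phase. For instance, the controls with $u_r=c\,e^{i/(4(T-t))}u_\ell$ reach the whole space if and only if $c\notin[0,\infty)$. Finally, for absolutely continuous relations we prove a lower bound, with best possible constants, for the extra energy in terms of the mean speed of the relation.
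\end{abstract}

\maketitle

\section{Introduction}
Fix $T>0$. We study the states $w(\cdot,T)$ of the system
\begin{eqnarray}\label{sys}
\partial_t w-\partial_{xx} w=0, && 0<x<1,\ 0<t<T, \notag\\
w(0,t)=u_\ell(t),\quad w(1,t)=u_r(t), && 0<t<T,\\
w(x,0)=0, && 0<x<1.\notag
\end{eqnarray}
When $u_\ell,u_r$ range over $L^2(0,T;\C)$, these states form the reachable space $\R$.

By \cite{MRR,DE}, the natural domain of analyticity of reachable states is the square
$$Q=\{x+iy:|y|<x,\ |y|<1-x\}.$$
After the work in \cite{HKT,Or,KNT}, Hartmann and Orsoni \cite[Corollary 1.10]{HO} proved that, for every $T>0$,
\begin{equation}\label{HO}
\R=A^2(Q),
\end{equation}
the Bergman space of $Q$. The small-time cost of reaching these states was recently estimated by Glass \cite{Gl}.

L\'opez-Garc\'ia \cite{LG} described, as reproducing kernel Hilbert spaces, the states reached under each of the relations
$$u_r=0,\qquad u_\ell=0,\qquad u_r=-u_\ell,\qquad u_r=u_\ell.$$
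Each relation leaves one free control and forces the state to satisfy functional equations. The whole of $\R$ is recovered in \cite{LG} by adding the last two spaces, that is, by using two free controls.

We ask how far this can be improved if the relation is prescribed in advance but depends on time. Relations of on-off type have been studied under the name of switching controls \cite{Zu,LZ}. Those papers concern null controllability, and we know of no earlier determination of the reachable space under a time-dependent relation.

It turns out that one free control can reach all of $\R$. We find the critical rate at which the relation has to oscillate (Theorems \ref{general} and \ref{rot}), and a sharp lower bound for the price in energy (Theorem \ref{speed}).

\section{Statement of the results}
A \emph{link} is a bounded measurable function $b:(0,T)\to\C^2$, with values written as columns. We set
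$$\R^b_T:=\{w(\cdot,T): w \text{ solves (\ref{sys}) with }(u_\ell,u_r)^{\top}=b\,u,\ u\in L^2(0,T;\C)\}.$$
Put $\beta(s):=b(T-1/s)$ for $s>1/T$, and extend $\beta$ to a bounded measurable function on $\mathbb{R}$. The choice of extension will not matter.

Let $PW_\sigma$ be the space of rows $H=(H_1,H_2)\in L^2(\mathbb{R};\C^2)$ whose Fourier transform is supported in $[-\sigma,\sigma]$. The \emph{bandwidth} of $b$ is
$$\delta(b):=\inf\Big\{\sigma>0:\ \liminf_{r\to+\infty}\|H\,\beta(\cdot+r)\|_{L^2(\mathbb{R})}=0\ \text{ for some }H\in PW_\sigma\setminus\{0\}\Big\},$$
with $\inf\emptyset=\infty$. Here $H\beta=H_1\beta_1+H_2\beta_2$. So $\delta(b)$ measures the smallest band in which the two components of $\beta$ satisfy an approximate linear relation near infinity.

\begin{theorem}\label{general}
Let $b$ be a link.
\begin{enumerate}
\item If $\delta(b)>1/8$, then $\R^b_T=\R$.
\item If $\delta(b)<1/8$, then $\R^b_T$ has infinite codimension in $\R$.
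\end{enumerate}
\end{theorem}

Codimension is meant in the algebraic sense. A link with a limit at $t=T$ has bandwidth $0$, so it never reaches $\R$.

Call a measurable set $E\subset(0,T)$ \emph{thick at $T$} if there are $L,c>0$ such that $\{1/(T-t):t\in E\}\cap[r,r+L]$ has measure at least $c$ for all large $r$. This is the condition of Logvinenko and Sereda \cite{LS} in the variable $1/(T-t)$.

\begin{corollary}\label{switch}
Let $E\subset(0,T)$ be measurable. The controls with $u_\ell=0$ off $E$ and $u_r=0$ on $E$ reach all of $\R$ if and only if both $E$ and $(0,T)\setminus E$ are thick at $T$.
\end{corollary}

Both outcomes occur when $\delta(b)=1/8$, as the next result shows. For a vector $v=(v_1,v_2)$ we write $\tilde v=(v_2,v_1)$.

\begin{theorem}\label{rot}
Let $p,q\in\C^2$ be linearly independent, let $\omega>0$, and let
\begin{equation}\label{rotlink}
b(t)=e^{i\omega/(T-t)}p+e^{-i\omega/(T-t)}q.
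\end{equation}
Then $\delta(b)=\omega$ and $\R^b_T$ is dense in $A^2(Q)$. We have $\R^b_T=\R$ if and only if either $\omega>1/8$, or $\omega=1/8$ and $q$ is not a positive multiple of $\tilde p$.
\end{theorem}

Two cases deserve mention.
\begin{itemize}
\item The real link $b=(\cos\phi,\sin\phi)^\top$, with $\phi(t)=\gamma+\omega/(T-t)$ and $\omega>0$, runs cyclically through the four relations of \cite{LG}. Here $q=ie^{-2i\gamma}\tilde p$. So this link reaches $\R$ if and only if $\omega>1/8$, or $\omega=1/8$ and $\gamma\notin\pi/4+\pi\mathbb{Z}$.
\item For $c\in\C$, the controls with $u_r=c\,e^{i/(4(T-t))}u_\ell$ reach $\R$ if and only if $c\notin[0,\infty)$. For $c\neq0$, take $\omega=1/8$, $p=(0,c)^\top$, $q=(1,0)^\top$, and absorb a unimodular factor in $u$.
\end{itemize}

Below the threshold, even very regular states are lost.

\begin{proposition}\label{lost}
Let $b$ be as in Theorem \ref{rot}. If $\omega<1/8$, there is $z_1\notin\overline Q$ such that $1/(z-z_1)\notin\R^b_T$. If $\omega<1/16$, then $\R^b_T$ contains no nonzero polynomial.
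\end{proposition}

We now turn to the energy, and normalize $|b(t)|=1$. For $f\in\R$, let $\mathcal{E}(f)$ be the least value of $\|u_\ell\|^2+\|u_r\|^2$ among all controls that reach $f$. Let $\mathcal{E}_b(f)\in[0,\infty]$ be the same infimum among the controls of the form $bu$. Define
$$\Lambda(b):=\inf\{C:\ \mathcal{E}_b\le C\mathcal{E}\text{ on some closed subspace of finite codimension in }\R\}.$$
For locally absolutely continuous $b$, the \emph{mean speed} $V(b)\in[0,\infty]$ is given by
$$V(b)^2:=\liminf_{\varepsilon\to0}\ \varepsilon\int_{T/2}^{T-\varepsilon}(T-t)^2|b'(t)|^2dt=\liminf_{S\to\infty}\frac1S\int_{2/T}^S|\beta'(s)|^2ds.$$

\begin{theorem}\label{speed}
Every locally absolutely continuous link with $|b|=1$ satisfies
$$\Lambda(b)\ge\max\Big\{2,\ \frac1{32\,V(b)^2}\Big\}.$$
The link $\big(\cos\frac1{8(T-t)},\sin\frac1{8(T-t)}\big)^\top$ reaches $\R$ and has $\Lambda=2=1/(32V^2)$. Moreover, there are smooth links $b_\varepsilon$ with $|b_\varepsilon|=1$ that reach $\R$ and satisfy
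$$V(b_\varepsilon)\to0,\qquad 32\,V(b_\varepsilon)^2\Lambda(b_\varepsilon)\to1\qquad\text{as }\varepsilon\to0.$$
\end{theorem}

In this sense, giving up one control at least doubles the energy, and $1/8$ is the least speed at which it only doubles it.

Section \ref{prel} studies the span of the kernels of the system in the variable $s=1/(T-t)$. Section \ref{proofs} contains the proofs of the results above.

\section{Preliminaries}\label{prel}
Throughout, $a:=1/8$ and $s_0:=1/T$. Unmarked norms and inner products are those of $L^2(\mathbb{R})$, scalar or vector valued. The Fourier transform is unitary, and $P_\sigma$ is the orthogonal projection onto $PW_\sigma$. Constants may depend on $T$ and $b$.

The solution of (\ref{sys}) is given by (see \cite[Theorem 6.3.1]{Ca} and \cite{HKT,LG})
$$w(z,T)=\int_0^T\big[h(z,\tau)u_\ell(T-\tau)+h(1-z,\tau)u_r(T-\tau)\big]d\tau,\qquad z\in Q,$$
where
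\begin{equation}\label{h}
h(z,\tau)=\sum_{n\in\mathbb{Z}}\frac{z+2n}{2\sqrt\pi\,\tau^{3/2}}\,e^{-\frac{(z+2n)^2}{4\tau}}=2\pi\sum_{j\ge1}j\sin(j\pi z)e^{-j^2\pi^2\tau}.
\end{equation}
We substitute $s=1/\tau$, as is usual for the half line \cite{AHS,Or}. The map
$$(u_\ell,u_r)\mapsto U(s):=s^{-1}(u_\ell,u_r)^\top(T-1/s)$$
is unitary onto $L^2((s_0,\infty);\C^2)$, and it turns multiplication by $b$ into multiplication by $\beta$. We get
$$w(z,T)=\Phi U(z):=\int k_zU\,ds,\qquad k_z(s):=s^{-1}\big(h(z,1/s),h(1-z,1/s)\big)1_{s>s_0}.$$
Note that $k_{1-z}=\tilde k_z$.

As in \cite{HKT}, we separate the term $n=0$ of (\ref{h}). For $\Re\zeta>0$ let $e_\zeta(s):=\sqrt{s/\pi}\,e^{-s\zeta}1_{s>0}$. Then
\begin{equation}\label{e}
\langle e_\zeta,e_{\zeta'}\rangle=\frac1{\pi(\zeta+\overline{\zeta'})^2},\qquad \|\partial_\zeta e_\zeta\|=\frac{C}{(\Re\zeta)^{2}},\qquad|\hat e_\zeta(k)|=\frac{C}{|\zeta+ik|^{3/2}}.
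\end{equation}
Put
$$k^0_z:=\Big(\frac z2\,e_{z^2/4},\ \frac{1-z}2\,e_{(1-z)^2/4}\Big).$$
For $z\in Q$ we have $\Re(z+2n)^2\ge n^2$, and therefore
\begin{equation}\label{rem}
|k_z(s)-k_z^0(s)|\le C\sqrt s\,e^{-s/4},\qquad s>s_0,\ z\in Q.
\end{equation}
Also, for $z=x+iy\in Q$,
\begin{equation}\label{band}
|\Im z^2/4|=x|y|/2<x(1-x)/2\le a.
\end{equation}
This inequality is the source of the number $1/8$.

In identities between functions of $s$, we write $O(1)$ for a function whose $L^2$ norm is bounded uniformly in the parameters. Thus $k_z=k_z^0+O(1)$. We shall often use the following fact. If $\rho_z=O(1)$ depends measurably on $z\in Q$, then $g\mapsto\int_Qg(z)\rho_z\,dA(z)$ is a Hilbert--Schmidt operator on $L^2(Q)$. It therefore maps weakly null sequences to norm null sequences.

By (\ref{HO}) and the closed graph theorem, $\Phi$ is bounded with range $A^2(Q)$. Its transpose is
$$g\mapsto F_g:=\int_Qg(z)k_z\,dA(z),\qquad\int F_gU\,ds=\int_Qg\,\Phi U\,dA,\qquad g\in L^2(Q).$$
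Hence $\M:=\{F_g:g\in L^2(Q)\}$ is closed, and its complex conjugate $\overline{\M}$ is identified with $(\ker\Phi)^\perp$. By the mean value property, $k_z\in\M$ for every $z\in Q$.

A \emph{Weyl sequence} is a weakly null sequence of unit vectors in $\M$. Since $g\mapsto F_g$ has a bounded right inverse on $\M$, every Weyl sequence has the form $F_{g_n}$ with $g_n\rightharpoonup0$. Set
$$\eta(b):=\inf\Big\{\liminf_{n}\|F_n\beta\|^2:\ (F_n)\text{ is a Weyl sequence}\Big\}.$$

\begin{lemma}\label{dual}
\begin{enumerate}
\item The space $\R^b_T$ is dense in $\R$ if and only if $F\mapsto F\beta$ is injective on $\M$. It equals $\R$ if and only if, in addition, $\eta(b)>0$.
\item If $\eta(b)=0$, then $\R^b_T$ has infinite codimension.
\item If $|b|=1$, then $\Lambda(b)=1/\eta(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\Phi$ is unitary from $\overline\M$ onto $(\R,\sqrt{\mathcal{E}})$. Under this map, $\R^b_T$ is the range of $L:u\mapsto\Pi(\beta u)$, where $\Pi$ is the orthogonal projection onto $\overline\M$. We have $L^*\overline F=\overline{F\beta}$. By Weyl's criterion, $\eta(b)$ is the bottom of the essential spectrum of $W:=LL^*$. This gives (1). If the range of $L$ has finite codimension, then it is closed and $W$ is Fredholm, which gives (2).

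For (3), recall that $\mathcal{E}_b(\Phi\overline F)=\|W^{-1/2}\overline F\|^2$, with the value $\infty$ off the range of $W^{1/2}$. If $0<\eta'<\eta(b)$, the spectral subspace of $W$ for $[\eta',\infty)$ has finite codimension, and $\mathcal{E}_b\le\mathcal{E}/\eta'$ on it. If $\eta'>\eta(b)$, the spectral subspace for $[0,\eta']$ has infinite dimension, so it meets every subspace of finite codimension nontrivially. On it, $\mathcal{E}_b\ge\mathcal{E}/\eta'$.
\end{proof}

A bounded sequence $(f_n)$ in $L^2(\mathbb{R})$ is \emph{localized} in a compact interval $I$ if $\hat f_n\to0$ in $L^2(\mathbb{R}\setminus J)$ for every open interval $J\supset I$. Sequences localized in disjoint intervals are asymptotically orthogonal. Let $Q_+:=Q\cap\{\Im z>0\}$.

\begin{lemma}\label{loc}
\begin{enumerate}
\item Let $g_n\rightharpoonup0$. Then $F_{g_n}$ is localized in $[-a,a]$ and tends to $0$ in $L^2(-\infty,S)$ for every $S$. If the $g_n$ vanish off $Q_+$, the first component of $F_{g_n}$ is localized in $[-a,0]$ and the second in $[0,a]$.
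\item If $H\in PW_a$, then $\operatorname{dist}(H(\cdot-r),\M)\to0$ as $r\to+\infty$. Consequently
\begin{equation}\label{transl}
\liminf_{r\to+\infty}\|H\beta(\cdot+r)\|^2\ge\eta(b)\|H\|^2.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $J\supset I$ be as above. By (\ref{e}), $1_{\mathbb{R}\setminus J}\,\hat e_\zeta=O(1)$ uniformly for $-\Im\zeta\in I$. Combine this with (\ref{band}), with $k_z=k_z^0+O(1)$ and with the Hilbert--Schmidt fact. For the second assertion use $k_z1_{s<S}=O(1)$. For the third, note that $\Im z^2>0>\Im(1-z)^2$ on $Q_+$.

(2) By density and the symmetry $k_{1-z}=\tilde k_z$, we may take $H=(\varphi,0)$, where
$$\varphi(s)=\int\psi(\lambda)e^{-i\lambda s}d\lambda,\qquad\psi\in C_c^\infty\big((-a,0)\cup(0,a)\big).$$
For $\lambda\in\operatorname{supp}\psi$ put $z=z(\lambda):=2\sqrt{r^{-2}+i\lambda}$. As $r\to\infty$, this point tends to $\sqrt{2|\lambda|}(1\pm i)$, and $0<\sqrt{2|\lambda|}<1/2$. So for large $r$ we have $z\in Q$, while $|z|$ and $\Re(1-z)^2$ are bounded below. Hence $(2/z)k_z=(e_{z^2/4},0)+O(1)$, and
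$$\sqrt{\frac\pi r}\int\psi(\lambda)e^{i\lambda r}\frac2z\,k_z\,d\lambda=\Big(\sqrt{\frac sr}\,e^{-s/r^2}1_{s>0}\,\varphi(s-r),\,0\Big)+r^{-1/2}O(1).$$
The left side belongs to $\M$. By dominated convergence, its distance to $H(\cdot-r)$ tends to $0$. Since $H(\cdot-r)\rightharpoonup0$, (\ref{transl}) follows.
\end{proof}

The critical case is decided at the vertex $z_0:=(1+i)/2$ of $Q$ and at its conjugate. At these points the two ends of the rod interact at leading order. Let $\Sigma:=\{\xi:\Re\xi>0>\Im\xi\}$.

\begin{lemma}\label{model}
For $z\in Q_+$ there are $\xi\in\Sigma$ and $c\in\C$, depending measurably on $z$, such that
$$k_z=c\,\big(e^{-ias}e_\xi,\ -ie^{ias}e_{i\xi}\big)+O(1).$$
If $\Re z\le1/2$, one can take $\xi=z^2/4-ia$ and $c=z/2$.
\end{lemma}
\begin{proof}
Write $z=x+iy=z_0+d$, and put $\xi_1=z^2/4-ia$ and $\xi_2=(1-z)^2/4+ia$. Then
$$k_z^0=\Big(\frac z2\,e^{-ias}e_{\xi_1},\ \frac{1-z}2\,e^{ias}e_{\xi_2}\Big).$$
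By (\ref{band}), both $\xi_1$ and $-i\xi_2$ lie in $\Sigma$. A direct computation gives
$$\xi_2-i\xi_1=(1-i)d^2/4,\qquad|1-z+iz|=\sqrt2\,|d|.$$

Suppose $x\le1/2$. Then
$$\Re\xi_2\ge(1-x-y)/8\ge|d|/8,\qquad\Re(i\xi_1)\ge(1/2-y)/4\ge|d|/8.$$
By (\ref{e}), both terms on the right of
$$(1-z)e_{\xi_2}+iz\,e_{i\xi_1}=(1-z+iz)e_{\xi_2}+iz(e_{i\xi_1}-e_{\xi_2})$$
are $O(1)$. This is the claim with $\xi=\xi_1$ and $c=z/2$.

If $x>1/2$, then likewise $\Re\xi_1\ge|d|/8$ and $\Re(-i\xi_2)\ge|d|/8$. The same estimate, applied to the first component, gives the claim with $\xi=-i\xi_2$ and $c=i(1-z)/2$.
\end{proof}

\begin{lemma}\label{pos}
Every Weyl sequence has a subsequence $(F_n)$ for which
$$B(v,v'):=-\lim_n\langle e^{2ias}F_nv,\ F_n\widetilde{v'}\rangle,\qquad v,v'\in\C^2,$$
exists and is a positive semidefinite Hermitian form.
\end{lemma}
\begin{proof}
The limit exists along a subsequence by compactness. It suffices to show that $B(v,v)\in[0,\infty)$ for every $v$.

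Let $\mathcal{N}$ be the closed span of the pairs $(e_\xi,-ie_{i\xi})$ with $\xi\in\Sigma$. Writing $\xi=e^{-i\pi/4}\zeta$ and $\xi'=e^{-i\pi/4}\zeta'$, we get from (\ref{e}) that
$$\langle e_\xi,-ie_{i\xi'}\rangle=\frac{i}{\pi(\xi-i\overline{\xi'})^2}=-\langle e_\zeta,e_{\zeta'}\rangle.$$
Therefore $\langle\mu,\nu\rangle\in(-\infty,0]$ for all $(\mu,\nu)\in\mathcal{N}$.

Write $F_n=F_{g_n}$ with $g_n\rightharpoonup0$. Splitting $Q$ into $Q_+$ and $1-Q_+$ gives $F_n=F_{g_n^+}+\widetilde{F}_{g_n^-}$, where $g_n^\pm\rightharpoonup0$ vanish off $Q_+$.

Subtract from $g\mapsto F_g$ on $L^2(Q_+)$ the Hilbert--Schmidt operator given by the error term of Lemma \ref{model}. The result is a bounded operator with values in $\{(e^{-ias}\mu,e^{ias}\nu):(\mu,\nu)\in\mathcal{N}\}$. This is clear for compactly supported $g$, and follows for all $g$ by density. Hence, omitting the index $n$ on the right,
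$$F_{g_n^\pm}=(e^{-ias}\mu_\pm,\ e^{ias}\nu_\pm)+o(1),\qquad(\mu_\pm,\nu_\pm)\in\mathcal{N}.$$
By Lemma \ref{loc}, $\mu_\pm$ is localized in $[0,a]$ and $\nu_\pm$ in $[-a,0]$.

Put $(\mu_v,\nu_v):=v_1(\mu_+,\nu_+)+v_2(\mu_-,\nu_-)\in\mathcal{N}$. Then
$$F_nv=e^{-ias}\mu_v+e^{ias}\nu_{\tilde v}+o(1).$$
It follows that
$$\langle e^{2ias}F_nv,F_n\tilde v\rangle=\langle\mu_v,\nu_v\rangle+\langle e^{2ias}\mu_v,\mu_{\tilde v}\rangle+\langle e^{2ias}\nu_{\tilde v},\nu_v\rangle+\langle e^{4ias}\nu_{\tilde v},\mu_{\tilde v}\rangle+o(1).$$
The last three inner products pair sequences localized in disjoint intervals, so they tend to $0$. The first one lies in $(-\infty,0]$.
\end{proof}

Finally, we return to the variable $\tau$. For $F=F_g$ and all $\tau>0$ put
\begin{equation}\label{Y}
Y(\tau):=\int_Qg(z)\big(h(z,\tau),h(1-z,\tau)\big)dA(z)=\sum_{j\ge1}c_je^{-j^2\pi^2\tau}\big(1,(-1)^{j+1}\big).
\end{equation}
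Here $|c_j|\le Cje^{j\pi/2}$ by (\ref{h}), and $Y(\tau)=\tau^{-1}F(1/\tau)$ for $\tau<T$.

\begin{lemma}\label{decay}
If $F\in\M$ and $|F(s)|\le Ce^{-\rho s}$ for some $\rho>1/16$, then $F=0$.
\end{lemma}
\begin{proof}
After decreasing $\rho$ slightly, we have $|Y(\tau)|\le Ce^{-\rho/\tau}$ for all $\tau>0$. For real $\lambda\ne0$ and $z\in Q$, the Laplace transform of $h$ is
$$\int_0^\infty e^{-\lambda^2\tau}h(z,\tau)\,d\tau=\frac{\sinh\lambda(1-z)}{\sinh\lambda}.$$
Hence
$$m(\lambda):=\int_Qg(z)e^{\lambda(z-1/2)}dA(z)=\int_0^\infty e^{-\lambda^2\tau}\,Y(\tau)\,(e^{-\lambda/2},e^{\lambda/2})^\top d\tau.$$
The exchange of integrals is the definition of the transpose on $(0,T)$, and Fubini's theorem on $(T,\infty)$.

Choose $\theta<1$ with $\theta\rho>1/16$. Since $\lambda^2\tau+\rho/\tau\ge(1-\theta)\lambda^2\tau+2\sqrt{\theta\rho}\,|\lambda|$, the function $m$ decays exponentially on $\mathbb{R}$. It is also entire of exponential type. So its Fourier transform is both real analytic and compactly supported, and $m=0$. Thus all moments $\int_Qg\,z^n\,dA$ vanish. As $k_z(s)$ is entire in $z$, we get $F=0$.
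\end{proof}

\section{Proofs of the results}\label{proofs}
\begin{proof}[Proof of Theorem \ref{general}]
If $\delta(b)<a$, then (\ref{transl}) gives $\eta(b)=0$, and Lemma \ref{dual} proves (2). For (1), we show that the failure of either condition in Lemma \ref{dual}(1) implies $\delta(b)\le a$. Both arguments pass to limits of translates, a method of Beurling \cite{Be}. Fix $0<\varepsilon<1/16$.

\emph{Step 1: suppose that $\eta(b)=0$.} Apply $P_{a+\varepsilon}$ to a suitable Weyl sequence and normalize. By Lemma \ref{loc}(1), we obtain unit vectors $G_n\in PW_{a+\varepsilon}$ and numbers $\varepsilon_n\to0$, $S_n\to\infty$ such that
$$\|G_n\beta\|^2<\varepsilon_n,\qquad\int_{S_n}^\infty|G_n|^2>\frac12.$$
Take a scalar Schwartz function $\chi$ with spectrum in $[-\varepsilon,\varepsilon]$, $\|\chi\|=1$ and $\chi(0)\ne0$. Put $H_{n,r}:=\chi\,G_n(\cdot+r)\in PW_{a+2\varepsilon}$. By Fubini's theorem,
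$$\int_{\mathbb{R}}\Big(\|H_{n,r}\|^2+\varepsilon_n^{-1}\|H_{n,r}\,\beta(\cdot+r)\|^2\Big)dr<2.$$
So there is $r_n>S_n$ at which the integrand is smaller than $4|G_n(r_n)|^2$.

The functions $H_n:=H_{n,r_n}/|G_n(r_n)|$ satisfy
$$\|H_n\|\le2,\qquad|H_n(0)|=|\chi(0)|,\qquad\|H_n\beta(\cdot+r_n)\|\to0.$$
A subsequence converges weakly and locally uniformly to some $H\in PW_{a+2\varepsilon}\setminus\{0\}$. Then $H\beta(\cdot+r_n)\to0$ in $L^2_{\rm loc}$, and hence in $L^2$, because $\beta$ is bounded. Thus $\delta(b)\le a+2\varepsilon$.

\emph{Step 2: suppose that $F=F_g\ne0$ and $F\beta=0$.} The function
$$G(\zeta):=\frac1{2\sqrt\pi}\int_Qg(z)\big(ze^{-\zeta z^2/4},\ (1-z)e^{-\zeta(1-z)^2/4}\big)dA(z)$$
is entire of exponential type and bounded on $[0,\infty)$. By (\ref{band}), $|G(iy)|\le Ce^{a|y|}$ for real $y$. By (\ref{rem}),
$$|s^{-1/2}F(s)-G(s)|\le Ce^{-s/4},\qquad|G(s)\beta(s)|\le Ce^{-s/4}\qquad\text{for a.e. }s>s_0.$$
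Lemma \ref{decay} shows that $\rho_0:=-\limsup_{s\to\infty}s^{-1}\log|G(s)|$ lies in $[0,1/16]$.

Put $\rho:=\rho_0-\varepsilon$, and let
$$m_n:=\max_{s\ge0}s^ne^{\rho s}|G(s)|$$
be attained at $r_n$. We claim that $m_n\ge n!\,(2\varepsilon)^{-n}$ for infinitely many $n$. Otherwise $\sum_n(3\varepsilon/2)^nm_n/n!$ would converge. Then $e^{(\rho_0+\varepsilon/2)s}G(s)$ would be bounded on $[0,\infty)$, contrary to the definition of $\rho_0$. We keep only such $n$. Since $m_n\le Cr_n^n$, we have $r_n\to\infty$.

Let $\Psi_n(\zeta):=\zeta^ne^{\rho\zeta}G(\zeta)/m_n$. Then $|\Psi_n|\le1$ on $[0,\infty)$ and $|\Psi_n(r_n)|=1$. Also $|\Psi_n(iy)|\le Ce^{(a+2\varepsilon)|y|}$, because $(2\varepsilon|y|)^n/n!\le e^{2\varepsilon|y|}$. Apply the Phragm\'en--Lindel\"of theorem to $\Psi_n(\zeta)e^{\pm i(a+2\varepsilon)\zeta}$ in the two right quadrants. It gives
$$|\Psi_n(\zeta)|\le Ce^{(a+2\varepsilon)|\Im\zeta|},\qquad\Re\zeta\ge0,$$
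with $C$ independent of $n$. So a subsequence of $\Psi_n(\cdot+r_n)$ converges locally uniformly to an entire function $\Psi$, which obeys the same bound on $\C$ and has $|\Psi(0)|=1$.

Moreover, for a.e. $s>s_0$,
$$|\Psi_n(s)\beta(s)|\le C\,\frac{(2\varepsilon s)^n}{n!}\,e^{-3s/16}\le C\Big(\frac{32\varepsilon}3\Big)^n\to0.$$
By the Paley--Wiener theorem, $H(s):=\Psi(s)\sin(\varepsilon s)/s$ belongs to $PW_{a+3\varepsilon}\setminus\{0\}$. As in Step 1, $\|H\beta(\cdot+r_n)\|\to0$. Thus $\delta(b)\le a+3\varepsilon$.

Letting $\varepsilon\to0$ in both steps completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{switch}]
Take $b=(1_E,1-1_E)^\top$, so that $|H\beta|^2=|H_1|^2\beta_1+|H_2|^2\beta_2$. Suppose both sets are thick. A nonzero component of $H\in PW_\sigma$ is nonzero almost everywhere. So its square modulus has integral bounded below on the subsets of $[0,L]$ of measure at least $c$. Hence $\delta(b)=\infty$.

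If, say, $E$ is not thick, there are $r_n\to\infty$ with $\beta_1(\cdot+r_n)\to0$ in $L^1_{\rm loc}$. Testing with $H=(H_1,0)$ gives $\delta(b)=0$. Now apply Theorem \ref{general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rot}]
Here $\beta(s)=e^{i\omega s}p+e^{-i\omega s}q$ on $\mathbb{R}$.

\emph{Bandwidth.} For $H\in PW_\omega$, orthogonality gives $\|H\beta(\cdot+r)\|^2=\|Hp\|^2+\|Hq\|^2$. So $\delta(b)\ge\omega$. For the converse, take $r=2\pi n/\omega$ and $H=\chi\cdot(\beta_2,-\beta_1)$, where $\chi\in L^2\setminus\{0\}$ has spectrum in $[-\varepsilon,\varepsilon]$.

\emph{Density.} Suppose $F\in\M\setminus\{0\}$ and $F\beta=0$. By analyticity, $Y(\tau)\beta(1/\tau)=0$ for all $\tau>0$. Keeping the first nonzero term of (\ref{Y}), we find that $(1,\pm1)\beta(1/\tau)$ decays exponentially as $\tau\to\infty$, for one choice of the sign. So the entire function $(1,\pm1)\beta(s)$ vanishes identically. Then $(1,\pm1)p=(1,\pm1)q=0$, which is impossible. By Lemma \ref{dual}, $\R^b_T$ is dense.

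In view of Theorem \ref{general}, it remains to treat $\omega=a$.

\emph{Sufficiency.} Suppose that $\R^b_T\ne\R$. Then $\eta(b)=0$, so there is a Weyl sequence with
\begin{equation}\label{cancel}
F_nq=-e^{2ias}F_np+o(1).
\end{equation}
Pass to a subsequence as in Lemma \ref{pos}. By (\ref{cancel}) and the independence of $p$ and $q$,
$$B(p,\tilde q)=\lim_n\|F_nq\|^2=\lim_n\|F_np\|^2>0.$$
On the other hand, (\ref{cancel}) and the localization of $F_n$ in $[-a,a]$ give
$$B(q,q)=\lim_n\langle e^{4ias}F_np,F_n\tilde q\rangle=0,\qquad B(\tilde p,\tilde p)=\lim_n\langle e^{4ias}F_n\tilde p,F_nq\rangle=0.$$
A nonzero positive semidefinite form cannot vanish on both vectors of a basis. Hence $q=\kappa\tilde p$ for some $\kappa\in\C$. Then $0<B(p,\tilde q)=\overline\kappa\,B(p,p)$, and so $\kappa>0$.

\emph{Necessity.} Let $q=\kappa\tilde p$ with $\kappa>0$. Independence means that $D:=p_1^2-p_2^2\ne0$. Choose $\lambda\in\mathbb{R}$ with $\kappa e^{\pi\lambda/2}=1$.

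Let $I_\varepsilon$ be the segment from $\varepsilon e^{-i\pi/3}$ to $\varepsilon_0e^{-i\pi/3}$, and for $\xi\in I_\varepsilon$ let
$$z=z(\xi):=2\sqrt{\xi+ia}.$$
As $\xi\to0$ on this ray, $z\to z_0$ and $\arg(z-z_0)\to-7\pi/12$. So we can fix $\varepsilon_0$ so small that $z\in Q_+$ and $\Re z<1/2$. Define
$$F^\varepsilon:=\int_{I_\varepsilon}\xi^{i\lambda}\,\frac2z\,(p_1k_z-p_2k_{1-z})\,d\xi\in\M.$$
By Lemma \ref{model}, uniformly in $\varepsilon$,
$$F^\varepsilon=p_1(e^{-ias}\mu,\ e^{ias}\nu)-p_2(e^{ias}\nu,\ e^{-ias}\mu)+O(1),$$
where
$$\mu=\int_{I_\varepsilon}\xi^{i\lambda}e_\xi\,d\xi,\qquad\nu=-i\int_{I_\varepsilon}\xi^{i\lambda}e_{i\xi}\,d\xi=-e^{\pi\lambda/2}\int_{iI_\varepsilon}\xi^{i\lambda}e_\xi\,d\xi.$$
Consequently
$$F^\varepsilon p=De^{-ias}\mu+O(1),\qquad F^\varepsilon\beta=D(\mu+\kappa\nu)+O(1).$$

By Cauchy's theorem, $\mu+\kappa\nu$ is the integral of $\xi^{i\lambda}e_\xi$ over two circular arcs. They have radii $\varepsilon$ and $\varepsilon_0$ and lie in the sector $|\arg\xi|\le\pi/3$, where $\|e_\xi\|\le C/|\xi|$. Hence $\|F^\varepsilon\beta\|$ stays bounded as $\varepsilon\to0$.

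Meanwhile $\mu$ converges pointwise, for $s>0$, to
$$\pi^{-1/2}s^{-1/2-i\lambda}\int_0^{s\varepsilon_0e^{-i\pi/3}}\xi^{i\lambda}e^{-\xi}d\xi.$$
The last integral tends to $\Gamma(1+i\lambda)\ne0$ as $s\to\infty$, so this function is not in $L^2$. By Fatou's lemma, $\|F^\varepsilon\|\to\infty$. Thus the operator $L^*$ in the proof of Lemma \ref{dual} is not bounded below, and $\R^b_T\ne\R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lost}]
Let $f=\Phi U$. By (\ref{h}), the difference
$$f(z)-\frac z2\int e_{z^2/4}U_1\,ds$$
extends to an odd holomorphic function on the square $Q_0:=\{|x|+|y|<1\}$. The same holds for $f(1-z)$ and $U_2$. The map $z\mapsto z^2/4$ sends $Q_0$ onto
$$\Omega:=\{\zeta:|\Im\zeta|<a-2(\Re\zeta)^2\},$$
and it sends $Q$ onto the right half of $\Omega$. On that half, put
$$\mathbf{f}(\zeta):=\zeta^{-1/2}\big(f(2\sqrt\zeta),\ f(1-2\sqrt\zeta)\big)^\top.$$
Then $\mathbf{f}(\zeta)-\int e_\zeta U\,ds$ extends holomorphically to $\Omega$.

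Let $\alpha,\alpha'$ be the rows with $\alpha p=\alpha'q=1$ and $\alpha q=\alpha'p=0$. If $U=\beta u$, then $e_{\zeta+i\omega}\,\alpha U=e_{\zeta-i\omega}\,\alpha'U$. So for every $f\in\R^b_T$ the function
\begin{equation}\label{funct}
\alpha\,\mathbf{f}(\zeta+i\omega)-\alpha'\,\mathbf{f}(\zeta-i\omega)
\end{equation}
extends holomorphically to $\Omega_\omega:=\{|\Im\zeta|<a-\omega-2(\Re\zeta)^2\}$.

Let $\omega<a$. Choose a negative number $\zeta_1\in\Omega_\omega$ and put $z_1:=2\sqrt{\zeta_1+i\omega}$. Then $z_1\notin\overline Q$ and $\Re z_1<1/2$. Suppose $\alpha_1\ne0$ and take $f=1/(z-z_1)$. Continue (\ref{funct}) along the real axis. Exactly one of its four scalar terms has a pole at $\zeta_1$, so $f\notin\R^b_T$. If $\alpha_1=0$, then $\alpha_1'\ne0$, and we use $\overline{z_1}$ instead.

Now let $\omega<a/2$, and let $f\in\R^b_T$ be a polynomial. The points $\pm i\omega$ lie in $\Omega_\omega$, and at each of them one of the two terms in (\ref{funct}) is holomorphic. Hence $\alpha\mathbf{f}$ and $\alpha'\mathbf{f}$ extend holomorphically across $0$, and so does $\mathbf{f}$. This means that $f(z)$ and $f(1-z)$ are both odd. Then $f$ is odd and $2$-periodic, so $f=0$.
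\end{proof}

\begin{proof}[Proof of Theorem \ref{speed}]
Write $\eta=\eta(b)=1/\Lambda(b)$ and $V=V(b)$, and extend $\beta$ so that $|\beta|=1$. Apply (\ref{transl}) to $H=(\varphi,0)$ and $H=(0,\varphi)$, and add the two inequalities. This gives $\eta\le1/2$.

\emph{The bound $\eta\le32V^2$.} We may assume $V<\infty$. Let $\chi\in C_c^\infty(\mathbb{R})$ be real, with $\|\chi\|=1$. Averaging in $r$ shows that there are $r_n\to\infty$ with
$$\limsup_n\|\chi\,\beta'(\cdot+r_n)\|\le V.$$
Let $c:=(\beta_2,-\beta_1)$, and let $c^*$ be its conjugate transpose. The columns $\beta$ and $c^*$ form an orthonormal basis of $\C^2$ at each point.

Put $G_n:=\chi\,c(\cdot+r_n)$. Since $|c|=1$, we have
$$\|G_n\|=1,\qquad\|G_n'\|^2=\|\chi'\|^2+\|\chi\,\beta'(\cdot+r_n)\|^2.$$
By Rellich's theorem, a subsequence converges in $L^2$ to some $G$ with
$$\|G\|=1,\qquad\|G'\|^2\le\|\chi'\|^2+V^2.$$

Fix $\xi\in\mathbb{R}$ and let $H:=P_a(e^{i\xi s}G)$. By the Cauchy--Schwarz inequality and (\ref{transl}),
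$$\|H\|^2=\lim_n\langle H,e^{i\xi s}G_n\rangle\le\limsup_n\|Hc^*(\cdot+r_n)\|\le\sqrt{1-\eta}\,\|H\|.$$
So $\|H\|^2\le1-\eta$, that is,
$$\eta\le\int_{|k+\xi|>a}|\hat G(k)|^2dk\qquad\text{for every }\xi\in\mathbb{R}.$$
Integrate this against the probability density $a^{-2}(a-|\xi|)_+$. For $k\ge0$,
$$\int_{|k+\xi|>a}\frac{(a-|\xi|)_+}{a^2}\,d\xi\le\int_{a-k}^a\frac{a-\xi}{a^2}\,d\xi=\frac{k^2}{2a^2}=32k^2,$$
and the left side is even in $k$. Hence
$$\eta\le32\|G'\|^2\le32(\|\chi'\|^2+V^2).$$
By dilating $\chi$ we can make $\|\chi'\|$ arbitrarily small.

\emph{Equality at speed $1/8$.} For $\beta=(\cos as,\sin as)^\top$ we have $V=a$, $p=\frac12(1,-i)^\top$ and $q=i\tilde p$. This link reaches $\R$ by Theorem \ref{rot}. Along a Weyl sequence as in Lemma \ref{pos},
$$\|F_n\beta\|^2=\|F_np\|^2+\|F_nq\|^2+2\Re\langle e^{2ias}F_np,F_nq\rangle\to\tfrac12+2\Re\big(iB(p,p)\big)=\tfrac12.$$
So $\Lambda=2=1/(32V^2)$.

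\emph{Sharpness at small speeds.} Let $b_\varepsilon$ correspond to
$$\beta=(\cos\phi,\sin\phi)^\top,\qquad\phi(s)=\varepsilon\cos\omega s,\qquad\omega=a+\varepsilon.$$
Then $32V^2=16\varepsilon^2\omega^2=\frac14\varepsilon^2(1+o(1))$.

For $H\in PW_\omega$ put $K:=H_1+\varepsilon H_2\cos\omega s$. The part of $K$ with spectrum outside $[-\omega,\omega]$ has norm $\varepsilon\|H_2\|/2$. Hence $\|H_2\|\le2\|K\|/\varepsilon$ and $\|H_1\|\le3\|K\|$. Since
$$H\beta=\cos\phi\,\big(K+(\tan\phi-\phi)H_2\big),$$
we obtain, for small $\varepsilon$,
$$\|H\beta\|\ge\frac\varepsilon2\,(1-C\varepsilon^2)\|H\|,\qquad H\in PW_\omega.$$
This estimate applies to all translates of $H$. So $\delta(b_\varepsilon)\ge\omega>a$, and $b_\varepsilon$ reaches $\R$ by Theorem \ref{general}. Applying the estimate to $P_\omega F_n$ and using Lemma \ref{loc}(1), we also get $\eta\ge\frac14\varepsilon^2(1-C\varepsilon^2)^2$. Together with $\eta\le32V^2$, this gives $32V^2\Lambda\to1$.
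\end{proof}

\section*{Conclusion}
The functional equations found in \cite{LG} come from keeping the relation between the two ends fixed. Under a uniform rotation with $\omega<1/8$, a weaker constraint survives, namely the continuation property of (\ref{funct}). Above $1/8$ no constraint remains.

Three questions are left open. We have settled the case $\delta(b)=1/8$ only for the links (\ref{rotlink}). We have not described $\R^b_T$ exactly below the threshold. Finally, Theorem \ref{speed} is attained at speed $1/8$ and is asymptotically sharp as the speed tends to $0$, but we do not know the least value of $\Lambda$ at intermediate speeds.

\begin{thebibliography}{99}
\bibitem{AHS} Aikawa, H.; Hayashi, N.; Saitoh, S. The Bergman space on a sector and the heat equation. Complex Variables Theory Appl. 15 (1990), 27--36.

\bibitem{Be} Beurling, A. Balayage of Fourier--Stieltjes transforms. In: The collected works of Arne Beurling, Vol. 2. Birkh\"auser, Boston, 1989.

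\bibitem{Ca} Cannon, J. R. The one-dimensional heat equation. Encyclopedia of Mathematics and its Applications, 23. Addison-Wesley, Reading, MA, 1984.

\bibitem{DE} Dard\'e, J.; Ervedoza, S. On the reachable set for the one-dimensional heat equation. SIAM J. Control Optim. 56 (2018), 1692--1715.

\bibitem{Gl} Glass, O. On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation. arXiv:2609.08842.

\bibitem{HKT} Hartmann, A.; Kellay, K.; Tucsnak, M. From the reachable space of the heat equation to Hilbert spaces of holomorphic functions. J. Eur. Math. Soc. 22 (2020), 3417--3440.

\bibitem{HO} Hartmann, A.; Orsoni, M.-A. Separation of singularities for the Bergman space and application to control theory. J. Math. Pures Appl. 150 (2021), 181--201. arXiv:2104.05268.

\bibitem{KNT} Kellay, K.; Normand, T.; Tucsnak, M. Sharp reachability results for the heat equation in one space dimension. Anal. PDE 15 (2022), 891--920.

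\bibitem{LS} Logvinenko, V. N.; Sereda, Ju. F. Equivalent norms in spaces of entire functions of exponential type. Teor. Funkci\u{\i} Funkcional. Anal. i Prilo\v{z}en. 20 (1974), 102--111.

\bibitem{LG} L\'opez-Garc\'ia, M. The reachable space of the heat equation for a finite rod as a Reproducing Kernel Hilbert Space. arXiv:1910.03765.

\bibitem{LZ} L\"u, Q.; Zuazua, E. Robust null controllability for heat equations with unknown switching control mode. Discrete Contin. Dyn. Syst. 34 (2014), 4183--4210.

\bibitem{MRR} Martin, P.; Rosier, L.; Rouchon, P. On the reachable states for the boundary control of the heat equation. Appl. Math. Res. Express (2016), 181--216.

\bibitem{Or} Orsoni, M.-A. Reachable states and holomorphic function spaces for the 1-D heat equation. J. Funct. Anal. 280 (2021), 108852.

\bibitem{Zu} Zuazua, E. Switching control. J. Eur. Math. Soc. 13 (2011), 85--117.
\end{thebibliography}

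\end{document}
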